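# Generic Convergence of the Soft-Barrier Variation Evolving Method to Local Minima of Regular Control-Affine Problems with State Constraints of Any Order

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The Variation Evolving Method (VEM) treats a constrained Optimal Control Problem (OCP) by integrating an Initial-value Problem (IVP) in a virtual time. We determine where this evolution ends for a class of nonconvex problems. The class consists of smooth fixed-horizon problems with control-affine dynamics, a running cost that is quadratic and positive definite in the control, terminal equalities, and state constraints of any order. The feasible sublevel set must be bounded and satisfy an independence and controllability condition. With a sufficiently stiff soft barrier on the whole horizon, the evolution equation is a locally Lipschitz Ordinary Differential Equation (ODE) in $L^2$. For almost every member of a family of arbitrarily small linear perturbations of the cost, every initial guess in the sublevel set converges exponentially to an extremal. An open dense set of guesses converges to strict local minima, and for these guesses explicit Runge–Kutta methods with small steps reach the same limit. The junction structure is not prescribed, and the contact set may have infinitely many components.**

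## I. INTRODUCTION

State constraints are hard to treat in optimal control because the set of times at which they are active is unknown. The second-order and shooting theory of Bonnans and Hermant [1] covers constraints of every order, provided that there are finitely many junction points. This proviso is a real restriction: Robbins [2] showed that contact points can accumulate for a constraint of order three. Stability results that do not prescribe the junctions are available for orders one and two [3][4]. They assume coercivity, so they do not describe saddle points.

The Variation Evolving Method (VEM) is meant to spare the user any guess of this structure. Zhang and Gao [5] extended it to path-constrained Optimal Control Problems (OCPs). A feasible control moves along a variation time $\tau$, with a velocity given by a quadratic subproblem. They argue that the motion converges to the optimal solution and can be computed by common Ordinary Differential Equation (ODE) integrators. They also contrast it with an earlier evolution equation that may stop at a saddle. Their Lyapunov calculation shows that the cost decreases. It does not show that the motion exists, that it has a limit, or that the limit is a minimum.

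Related questions have been answered in other settings. Scagliotti [6] proved convergence to a critical point for a gradient flow of analytic OCPs without path constraints. In finite dimensions, Allibhoy and Cortés [7] obtained a Lipschitz feasible flow by imposing a barrier inequality on all constraints, active or not. Gradient descent avoids strict saddles of smooth functions [8]. Davis and Drusvyatskiy [9] extended this to proximal methods for generically tilted semi-algebraic weakly convex functions. Their argument uses a finite-dimensional smooth active manifold, which is not available for a continuum of constraints with an arbitrary contact set.

We prove generic convergence to local minima for such constraints. The problems are control-affine, with a cost that is quadratic and positive definite in the control, and with a bounded sublevel set of regular feasible controls. We use the soft barrier of Ref. [5], imposed at every time in the manner of Ref. [7]. For a large barrier parameter and almost every small linear perturbation of the cost, all evolutions in the sublevel set converge exponentially. An open dense set of initial guesses leads to strict local minima (Theorem 3). The evolution is deterministic, and the data need not be analytic.

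Section II proves the main tool, a linearization of the complementarity conditions that compares two moving solutions and allows any closed contact set. Section III establishes well-posedness, generic nondegeneracy and convergence. Section IV treats Runge–Kutta methods, the original active-set equation, and the verification of the assumptions. Examples and limitations follow.

## II. PRELIMINARIES

Dots denote derivatives in the time $t\in[0,t_f]$, and primes denote Fréchet derivatives.

### *A. Strict complementary pairs*

Let $I\subset(0,t_f]$ be a finite union of nondegenerate compact intervals, and let $k\ge1$. A *complementary pair* $(y,\mu)$ consists of a nonnegative $y\in H^k(I)$ and a finite nonnegative measure $\mu$ on $I$ with $\int y\,d\mu=0$. We regard $\mu$ as an element of $H^k(I)^*$. For nonnegative measures, convergence in this space implies weak* convergence. The *contact set* is $Z=\{y=0\}$.

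**Definition 1**: Suppose that $Z$ lies in the interior of $I$ relative to $[0,t_f]$, and that $y\in C^2$ if $k\ge2$. The pair is *strict* if

i) $\operatorname{supp}\mu=Z$;

ii) when $k\ge3$, $\ddot y(t)>0$ at every isolated point $t<t_f$ of $Z$;

iii) when $k\ge2$ and $t_f$ is an isolated point of $Z$, $\dot y(t_f)<0$.

For $k\ge2$, let $Z^s$ be the set of isolated points $t<t_f$ of $Z$ with $\ddot y(t)>0$. Let $Z^h=Z\setminus Z^s$, with $t_f$ removed if it is isolated. For $k=1$, put $Z^s=\emptyset$ and $Z^h=Z$. In both cases $Z^h$ is closed and contains every accumulation point of $Z$. Define

$$\Sigma(\eta,\phi)=\sum_{t\in Z^s}\frac{\mu(\{t\})}{\ddot y(t)}\,\dot\eta(t)\dot\phi(t), \tag{1}$$

$$\mathcal T=\{\eta\in H^k(I):\ \eta=0\text{ on }Z,\ \ \eta^{(j)}=0\text{ on }Z^h\text{ for }j<k,\ \ \Sigma(\eta,\eta)<\infty\}.$$

For finitely many touch points, Eq. (1) is the known curvature term [1]. Here the sum may be infinite and the form may be unbounded.

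**Lemma 1**: The elements of $\mathcal T$ that vanish near $Z^h$ are dense in $\mathcal T$ for the norm $(\|\phi\|_{H^k}^2+\Sigma(\phi,\phi))^{1/2}$.

**Proof**: Let $N_j$ be the open $4/j$-neighborhood of $Z^h$ in $I$. Choose smooth functions $0\le\chi_j\le1$, supported in $N_j$ and equal to one near $Z^h$, with $|\chi_j^{(l)}|\le c_lj^l$. For large $j$, the set $N_j\setminus Z^h$ is a disjoint union of intervals of length at most $8/j$, each with an endpoint in $Z^h$. For $\phi\in\mathcal T$, Poincaré's inequality on these intervals gives

$$\|\phi^{(k-l)}\|_{L^2(N_j\setminus Z^h)}\le(8/j)^l\,\|\phi^{(k)}\|_{L^2(N_j\setminus Z^h)},\qquad 0\le l\le k.$$

All derivatives of $\phi$ up to order $k$ vanish almost everywhere on $Z^h$. Hence $\|\chi_j\phi\|_{H^k}\le c\|\phi^{(k)}\|_{L^2(N_j\setminus Z^h)}\to0$. On $Z^s$ the derivative of $\chi_j\phi$ is $\chi_j\dot\phi$, so $\Sigma(\chi_j\phi,\chi_j\phi)\to0$ by dominated convergence. Thus $(1-\chi_j)\phi\to\phi$. ■

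### *B. Linearization between two moving pairs*

**Lemma 2**: Let $(y,\mu)$ be strict. Let the complementary pairs $(y_n,\mu_n)$ and $(\tilde y_n,\tilde\mu_n)$ converge to it in $H^k(I)\times H^k(I)^*$. If $k=2$, assume also that $\ddot{\tilde y}_n\to\ddot y$ in $L^\infty$ on compact subsets of $I\setminus\{t_f\}$. Suppose that $0<\epsilon_n\to0$ and

$$\eta_n=\frac{y_n-\tilde y_n}{\epsilon_n}\rightharpoonup\eta\ \text{ in }H^k(I),\qquad m_n=\frac{\mu_n-\tilde\mu_n}{\epsilon_n}\rightharpoonup m\ \text{ in }H^k(I)^*.$$

Then

$$\eta\in\mathcal T,\qquad \langle m,\phi\rangle=-\Sigma(\eta,\phi)\ \ (\phi\in\mathcal T),\qquad \limsup_n\,\langle m_n,\eta_n\rangle\le\langle m,\eta\rangle. \tag{2}$$

**Proof**: We have $\eta_n\to\eta$ in $C^{k-1}$. Every $t\in Z=\operatorname{supp}\mu$ is a limit of zeros of $y_n$, where $\eta_n\le0$. It is also a limit of zeros of $\tilde y_n$, where $\eta_n\ge0$. Hence $\eta=0$ on $Z$. By Rolle's theorem, the derivatives of $\eta$ of order below $k$ vanish at the accumulation points of $Z$.

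Complementarity gives

$$-\langle m_n,\eta_n\rangle=\epsilon_n^{-2}\Big(\int\tilde y_n\,d\mu_n+\int y_n\,d\tilde\mu_n\Big). \tag{3}$$

The left side is bounded and both integrands are nonnegative.

Let $k\ge2$ and let $t_0$ be isolated in $Z$. Take a small closed interval $N$ that is a neighborhood of $t_0$ in $I$. The zeros of $y_n$ and $\tilde y_n$ in $N$ tend to $t_0$. Both $\mu_n(N)$ and $\tilde\mu_n(N)$ tend to $\nu=\mu(\{t_0\})>0$. There are three cases.

*Case 1: $t_0<t_f$ and $a=\ddot y(t_0)>0$.* On $N$, $\ddot{\tilde y}_n\to\ddot y$ in $L^\infty$, by assumption if $k=2$ and by embedding if $k\ge3$. So for large $n$ the function $\tilde y_n$ is strictly convex on $N$ and has exactly one zero $t_n$ there. Any zero $s\in N$ of $y_n$ satisfies $\dot{\tilde y}_n(s)=-\epsilon_n\dot\eta_n(s)$. Therefore, uniformly over these zeros,

$$\frac{s-t_n}{\epsilon_n}\to-\frac{\dot\eta(t_0)}a,\qquad \frac{\tilde y_n(s)}{\epsilon_n^2}\to\frac{\dot\eta(t_0)^2}{2a}.$$

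Since $y_n(t_n)=-\tilde y_n(s)+\epsilon_n(\eta_n(t_n)-\eta_n(s))$, also $y_n(t_n)/\epsilon_n^2\to\dot\eta(t_0)^2/(2a)$. The contribution of $N$ to Eq. (3) thus tends to $\nu\dot\eta(t_0)^2/a$.

Testing with a fixed cutoff function shows that $m_n(N)$ is bounded. For $\phi\in H^k(I)$ with $\phi(t_0)=0$, it follows that

$$\int_N\phi\,dm_n=\phi(t_n)m_n(N)+\int_N\frac{\phi(s)-\phi(t_n)}{\epsilon_n}\,d\mu_n(s)\ \to\ -\frac\nu a\,\dot\eta(t_0)\dot\phi(t_0). \tag{4}$$

*Case 2: $t_0<t_f$ and $\ddot y(t_0)=0$.* Then $k=2$. By Eq. (3), there are zeros $s_n\to t_0$ of $y_n$ with $\tilde y_n(s_n)\le c\epsilon_n^2$. For each real $\theta$, Taylor's formula gives

$$0\le\epsilon_n^{-2}\,\tilde y_n(s_n+\theta\epsilon_n)\le c-\theta\dot\eta(t_0)+o(1).$$

Hence $\dot\eta(t_0)=0$.

*Case 3: $t_0=t_f$.* For large $n$, both functions decrease strictly on $N$. Both measures on $N$ are then carried by $t_f$, so $\int_N\phi\,dm_n=0$ whenever $\phi(t_f)=0$.

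Summing Case 1 over finite subsets of $Z^s$ gives $\Sigma(\eta,\eta)\le\liminf(-\langle m_n,\eta_n\rangle)$. Together with Case 2, this shows $\eta\in\mathcal T$.

If $\phi\in\mathcal T$ vanishes near $Z^h$, its support meets $Z$ in finitely many points, all belonging to Cases 1 and 3. For $k=1$ there are no such points. The supports of $\mu_n$ and $\tilde\mu_n$ eventually lie in any neighborhood of $Z$, so Eq. (4) gives $\langle m,\phi\rangle=-\Sigma(\eta,\phi)$. Lemma 1 extends this to all of $\mathcal T$. Taking $\phi=\eta$ gives the last assertion. ■

## III. VEM FOR STATE-CONSTRAINED OCPS

### *A. Problem definition*

Let $\mathcal H$ be the space of square-integrable vector controls on $[0,t_f]$, with $t_f$ fixed.

**Problem 1**: Given $v\in\mathcal H$, minimize $J_v(u)=J(u)-\langle v,u\rangle$, where

$$J(u)=\varphi(x(t_f))+\int_0^{t_f}L\,dt,\qquad L=L_0(x,t)+L_1(x,t)^{\mathrm T}u+\tfrac12u^{\mathrm T}R(x,t)u,$$

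subject to

$$\dot x=f(x,t)+B(x,t)u,\quad x(0)=x_0,\quad g(x(t_f))=0\in\mathbb R^q,\quad C_i(x(t),t)\le0\quad(i=1,\dots,n_c).$$

The data $\varphi,L,f,B,g,C_i$ are $C^\infty$, and $R=R^{\mathrm T}\ge\rho$ for a constant $\rho>0$. We assume that trajectories exist on $[0,t_f]$ and are uniformly bounded for bounded sets of controls. Linear growth of $f$ and $B$ suffices for this. The unperturbed problem has $v=0$.

Put $c_i^0=-C_i$ and $c_i^{j+1}=\partial_tc_i^j+f^{\mathrm T}\partial_xc_i^j$. Each constraint has an *order* $k_i\ge1$, meaning that $B^{\mathrm T}\partial_xc_i^j\equiv0$ for $j\le k_i-2$. The slack $y_i(t)=-C_i(x(t),t)$ then satisfies

$$y_i^{(k_i)}=c_i^{k_i}(x,t)+b_i(x,t)^{\mathrm T}u,\qquad b_i=B^{\mathrm T}\partial_xc_i^{k_i-1}. \tag{5}$$

We view $J$, $g$, $x\in H^1$ and $y_i\in H^{k_i}$ as functions of $u$. They are smooth, with derivatives bounded on bounded sets. Because the dynamics are affine in $u$, weak convergence of controls implies uniform convergence of states. Hence the feasible set is weakly sequentially closed and $J_v$ is weakly sequentially lower semicontinuous.

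**Definition 2**: Let $\varepsilon>0$. A feasible control $u$ is *$\varepsilon$-regular* if

i) at each $t$, the vectors $b_i(x(t),t)$ with $y_i(t)=0$ are linearly independent;

ii) there are finite unions $I_i\supset\{y_i\le\varepsilon\}$ of nondegenerate compact intervals such that the map

$$G=(g,y_1|_{I_1},\dots,y_{n_c}|_{I_{n_c}}):\ \mathcal H\to Y=\mathbb R^q\times\textstyle\prod_iH^{k_i}(I_i)$$

has a surjective derivative at $u$.

It is *regular* if it is $\varepsilon$-regular for some $\varepsilon$.

Condition ii) plays the role of the controllability requirement in Ref. [5]. It forces $0\notin I_i$. Section IV.C gives a criterion for it.

Near a regular control, feasibility means $G(u)\in\mathcal K$, where $\mathcal K=\{0\}\times\prod_i\{y_i\ge0\}$. Nearby feasible controls are regular with the same $I_i$. The dual cone $\mathcal K^+$ consists of the $\mu=(\pi,\mu_1,\dots,\mu_{n_c})$ with $\pi\in\mathbb R^q$ and nonnegative measures $\mu_i$.

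Put $\mathcal L(u,\mu)=J(u)-\langle\mu,G(u)\rangle$. A regular control is an *extremal* if

$$\nabla\mathcal L(u,\mu)=v,\qquad\mu\in\mathcal K^+,\qquad\langle\mu,G(u)\rangle=0.$$

Since $G$ is a submersion, $\mu$ is unique and every regular local minimizer is an extremal.

Let $\Phi$ be the transition matrix of the linearized dynamics. The costate-free gradient formula of Ref. [5], with measures as multipliers, is $\nabla\mathcal L=Ru+h$, where $h=L_1+B^{\mathrm T}\lambda$ and

$$\lambda(t)=\Phi(t_f,t)^{\mathrm T}(\varphi_x-g_x^{\mathrm T}\pi)+\int_t^{t_f}\Phi(s,t)^{\mathrm T}L_x\,ds+\sum_i\int_{(t,t_f]}\Phi(s,t)^{\mathrm T}C_{i,x}\,d\mu_i(s). \tag{6}$$

Now $B^{\mathrm T}C_{i,x}$ equals $-b_i$ if $k_i=1$ and vanishes otherwise. Hence

$$h(t)=h_0(t)+\sum_i\int K_i(t,s)\,d\mu_i(s)-\sum_{k_i=1}b_i(t)\,\mu_i((t,t_f]). \tag{7}$$

Here $h_0$ collects the terms without any $\mu_i$. The kernel is $K_i(t,s)=B(t)^{\mathrm T}\big(\Phi(s,t)^{\mathrm T}C_{i,x}(s)-C_{i,x}(t)\big)$ for $s>t$, and zero otherwise. The functions $h_0$ and $K_i$ are continuous, and they depend continuously on $(u,\pi)$ in the uniform norm. They are Lipschitz when $u$ is bounded.

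The Hessian $A$ of $\mathcal L(\cdot,\mu)$ has the form

$$A=R+\text{a compact self-adjoint operator}, \tag{8}$$

where $R$ acts by multiplication. Indeed, with $\xi=x'(u)d$, the second variational equation gives $|\langle(A-R)d,d\rangle|\le c\|\xi\|_\infty\|d\|$, and $d\mapsto\xi$ is compact into the continuous functions.

**Assumption 1**: For the given $v$ and a level $\ell$, the set $\mathcal D=\{u\text{ feasible}:J_v(u)\le\ell\}$ is bounded. Its elements are $\varepsilon$-regular for a common $\varepsilon>0$.

### *B. The evolution equation*

A constant gain matrix can be normalized to the identity by a linear change of the control. Let $\kappa>0$ be the barrier parameter. We use the following form of the Feasibility-preserving Evolution Optimization Problem (FPEOP).

**Soft-barrier FPEOP**:

$$\begin{aligned}&\min_{w\in\mathcal H}\ \langle\nabla J_v(u),w\rangle+\tfrac12\|w\|^2\\ &\text{s.t.}\quad g'(u)w+\kappa g(u)=0,\qquad y_i'(u)w+\kappa y_i(u)\ge0\ \text{ on }[0,t_f].\end{aligned} \tag{9}$$

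In Ref. [5] the inequality is imposed only where the constraint is active or violated. Writing $W(u)$ for the solution of (9), the evolution equation is

$$\frac{du}{d\tau}=W(u). \tag{10}$$

**Theorem 1**: Under Assumption 1, the following hold for all sufficiently large $\kappa$.

i) $W$ is defined and locally Lipschitz on an open neighborhood of $\mathcal D$ in $\mathcal H$. Its zeros in $\mathcal D$ are the extremals.

ii) From each point of $\mathcal D$, Eq. (10) has a unique solution for all $\tau\ge0$. It stays in $\mathcal D$, and $dJ_v/d\tau\le-\|W\|^2$.

iii) The multipliers of (9) are bounded in total variation on $\mathcal D$. Every sequence $u_n\in\mathcal D$ with $W(u_n)\to0$ has a subsequence converging in norm to an extremal.

**Proof**: i) Fix $\bar u\in\mathcal D$ and its sets $I_i$. First impose the inequalities of (9) only on the $I_i$. For $u$ near $\bar u$, the operator $G'G'^*$ is uniformly coercive. So

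$$\tfrac12\langle\mu,G'G'^*\mu\rangle+\langle\mu,\ \kappa G-G'\nabla J_v\rangle$$

has a unique minimizer $\mu(u)$ on the fixed cone $\mathcal K^+$. Adding the variational inequalities for two controls shows that $\mu(u)$ is locally Lipschitz in $Y^*$. Its optimality conditions read

$$W=-\nabla J_v+G'^*\mu,\qquad \hat y:=G+\kappa^{-1}G'W\in\mathcal K,\qquad\langle\mu,\hat y\rangle=0. \tag{11}$$

Thus this $W$ solves the restricted problem.

For feasible $u$, the velocity $w=0$ is admissible, so

$$\langle\nabla J_v,W\rangle\le-\|W\|^2. \tag{12}$$

Hence $\|W(\bar u)\|\le\|\nabla J_v(\bar u)\|$, and $\|y_i'(\bar u)W(\bar u)\|_\infty\le c_0$ with $c_0$ depending only on $\mathcal D$ and the data. Take $\kappa>c_0/\varepsilon$. The omitted inequalities then hold at $\bar u$ with the margin $\kappa\varepsilon-c_0$, and so they also hold nearby. Thus $W$ solves (9). The statement about zeros follows from Eq. (11).

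ii) Along a solution, $e^{\kappa\tau}g$ is constant and $e^{\kappa\tau}y_i(t)$ is nondecreasing. Feasibility is therefore preserved, and Eq. (12) applies. The speed is bounded on the closed set $\mathcal D$. So the solution has a limit in $\mathcal D$ at any finite time and can be continued.

iii) Suppose that the total variations $|\mu(u_n)|$, including $|\pi|$, tend to infinity. We may assume that $u_n\rightharpoonup\bar u\in\mathcal D$. The $i$th measure is supported in $\{y_i(u_n)\le c_0/\kappa\}$, which for large $n$ lies in the set $I_i$ of $\bar u$. By nonnegativity of the measures, a subsequence of $\mu(u_n)/|\mu(u_n)|$ has a nonzero weak* limit $\bar\mu$.

For fixed $d$, we have $x'(u_n)d=s^{-1}(x(u_n+sd)-x(u_n))+O(s)$ uniformly in $n$. Hence $x'(u_n)d\to x'(\bar u)d$ uniformly. Since $G'^*\mu=W+\nabla J_v$ is bounded on $\mathcal D$, we get $G'(\bar u)^*\bar\mu=0$. This contradicts surjectivity.

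Finally, Eq. (11) can be written as

$$W=v-Ru-h. \tag{13}$$

By Eq. (6), $\lambda$ is bounded in $BV$ on $\mathcal D$. So if $W(u_n)\to0$, Helly's theorem and the uniform convergence of the states along a subsequence show that $u_n=R^{-1}(v-h-W)$ has a norm-convergent subsequence. Its limit is a zero of $W$. ■

### *C. Generic nondegeneracy of the extremals*

The next lemma is a version of Hager's regularity theorem [10] for mixed orders.

**Lemma 3**: If $v$ is Lipschitz, every extremal $u$ is Lipschitz, and $y_i\in W^{k_i+1,\infty}$. If $k_i=1$, then $\mu_i$ has a bounded density on $[0,t_f)$.

**Proof**: The control $u=R^{-1}(v-h)$ is bounded. In this proof the indices run over the first-order constraints. By Eq. (7), $u$ is the sum of a Lipschitz function and $R^{-1}\sum_jb_j\,\mu_j((t,t_f])$. By Eq. (5), as measures on $(0,t_f)$,

$$d\dot y_i=a_i\,dt-\sum_j\Gamma_{ij}\,d\mu_j,\qquad\Gamma_{ij}=b_i^{\mathrm T}R^{-1}b_j,\quad a_i\in L^\infty.$$

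By independence and compactness, $\Gamma$ is uniformly positive definite on the active indices.

At an interior time $t$, put $\theta_j=\mu_j(\{t\})$. If $\theta_i>0$, then $y_i$ has a minimum at $t$, so the jump of $\dot y_i$ is nonnegative. Hence $\theta^{\mathrm T}\Gamma\theta\le0$, and $\theta=0$.

Thus $\dot y_i$ is a continuous function of bounded variation, and it vanishes at the interior zeros of $y_i$. The derivative of such a function has zero total variation on each level set. Write $\mu_j=\theta_j\bar\mu$, where now $\bar\mu=\sum_j\mu_j$, $0\le\theta_j\le1$, and $\theta_j=0$ wherever $y_j>0$. Then

$$0=\sum_i\theta_i\,d\dot y_i=\theta^{\mathrm T}a\,dt-\theta^{\mathrm T}\Gamma\theta\,d\bar\mu.$$

Since $\sum_j\theta_j=1$ holds $\bar\mu$-almost everywhere, $\bar\mu\le c\,dt$ on $(0,t_f)$. The claims follow from Eqs. (7) and (5). ■

Suppose that all pairs $(y_i,\mu_i)$ of an extremal are strict. Let $\mathcal T_i$ and $\Sigma_i$ be the objects of Section II. Define

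$$\mathcal C=\{d\in\mathcal H:\ g'd=0,\ \ y_i'd\in\mathcal T_i\text{ for all }i\},\qquad\Sigma(d,e)=\sum_i\Sigma_i(y_i'd,y_i'e),$$

$$Q(d,e)=\langle Ad,e\rangle+\Sigma(d,e).$$

**Definition 3**: An extremal is *nondegenerate* if all its pairs are strict and no nonzero $d\in\mathcal C$ satisfies $Q(d,e)=0$ for all $e\in\mathcal C$.

The form $Q$ may be indefinite, so saddles are included.

Let $(\omega_j)$ be the cosine orthonormal basis of $\mathcal H$. Choose $\sigma_j>0$ with $\sum_j\sigma_j\|\omega_j\|_{C^1}<\infty$. "Almost every $v$" refers to the law of

$$v=\sum_j\gamma_j\omega_j,\qquad\gamma_j\text{ independent and uniform on }[-\sigma_j,\sigma_j]. \tag{14}$$

Suitable $\sigma_j$ make all these perturbations smooth and arbitrarily small in any given $C^l$ norm.

**Theorem 2**: For almost every $v$, all regular extremals of Problem 1 are nondegenerate.

**Proof**: *Step 1: a Lipschitz parametrization.* Let $\mathcal G\subset\mathcal H\times\mathcal H$ be the set of pairs $(u,v)$ such that $u$ is a regular extremal for $J_v$. Fix $(\bar u,\bar v)\in\mathcal G$. Near this pair, the multiplier of an extremal is given by the smooth function

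$$M(u,v)=(G'G'^*)^{-1}G'(\nabla J(u)-v).$$

Let $V_n=\operatorname{span}(\omega_1,\dots,\omega_n)$. By Eq. (8), there are $N$ and $\alpha,\beta>0$ such that, with $P$ the orthogonal projection onto $V_N$,

$$\mathcal L''(\tilde u,\mu)+\beta P\ge\alpha \tag{15}$$

for $\tilde u$ in a small closed ball $\mathcal B$ about $\bar u$ and for $\mu$ near $M(\bar u,\bar v)$.

Put $F_z=J+\frac\beta2\|P\cdot\|^2-\langle z,\cdot\rangle$. Let $(u,v)\in\mathcal G$ be near $(\bar u,\bar v)$, with multiplier $\mu$, and set $z=v+\beta Pu$. The function $F_z-\langle\mu,G\rangle$ is strongly convex on $\mathcal B$ and stationary at $u$. It equals $F_z$ at $u$ and is at most $F_z$ at feasible points. Hence

$$F_z(\tilde u)\ge F_z(u)+\tfrac\alpha2\|\tilde u-u\|^2\qquad\text{for feasible }\tilde u\in\mathcal B. \tag{16}$$

Conversely, let $z$ lie in a small open ball $\Omega$ about $\bar z=\bar v+\beta P\bar u$. By weak compactness, $F_z$ has a feasible minimizer in $\mathcal B$. By Eq. (16) at $\bar z$, it lies within $2\|z-\bar z\|/\alpha$ of $\bar u$. It is therefore regular and interior to $\mathcal B$, so it is an extremal for $v=z-\beta Pu$. By Eq. (16) it is unique, and we call it $U(z)$. Adding two copies of Eq. (16) shows that $U$ is Lipschitz.

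With $T(z)=z-\beta PU(z)$, the pairs $(U(z),T(z))$, $z\in\Omega$, thus form an open neighborhood of $(\bar u,\bar v)$ in $\mathcal G$. Countably many such neighborhoods cover $\mathcal G$, so it suffices to treat one.

*Step 2: the exceptional set.* Let $n\ge N$. Since $T(z)-z\in V_N$, the map $T$ preserves each coset of $V_n$. By Rademacher's theorem for Hilbert-valued maps, $U$ is differentiable along $V_n$ at almost every point of $\Omega$ in each coset. Lipschitz maps between spaces of equal finite dimension preserve null sets. By the area formula, their critical values also form a null set.

Thus, for almost every $v$ in each coset, every $z\in T^{-1}(v)$ is a point of differentiability along $V_n$ at which $T'(z)|_{V_n}$ is invertible. The set of exceptional $v$ is a continuous image of a Borel set, hence universally measurable. By Fubini's theorem it has probability zero under (14).

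Discard these sets for all $n\ge N$. Fix a remaining $v$ and $z\in T^{-1}(v)$, and put $u=U(z)$, with multiplier $\mu$. Since $U$ is Lipschitz and $\bigcup_nV_n$ is dense, $U$ has a bounded linear Gâteaux derivative at $z$. The operator $T'(z)=\mathrm{Id}-\beta PU'(z)$ is injective, because its kernel lies in $V_N$.

*Step 3: strictness.* Let $\phi\in\mathcal K$ satisfy $\langle\mu,\phi\rangle=0$. Choose a smooth curve $u_s$ through $u$ with $G(u_s)=G(u)+s\phi$. Put

$$v_s=\nabla\mathcal L(u_s,\mu),\qquad z_s=v_s+\beta Pu_s.$$

For small $s\ge0$ we have $(u_s,v_s)\in\mathcal G$, so $U(z_s)=u_s$. Since $U$ is Lipschitz and $U'(z)$ is linear, it follows that $U(z_{-s})=u_{-s}+o(s)$ and $T(z_{-s})=v_{-s}+o(s)$. Also $M(u_{-s},v_{-s})=\mu$. So the extremal $U(z_{-s})$ has constraint value and multiplier

$$y^s=G(u)-s\phi+o(s)\in\mathcal K,\qquad\mu^s=\mu+o(s)\in\mathcal K^+.$$

By complementarity,

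$$0\le\langle\mu,y^s\rangle\le-\langle\mu^s-\mu,\ y^s-G(u)\rangle=o(s^2). \tag{17}$$

We apply this with $\phi$ having a single nonzero component $\phi_i$, supported near a zero $t_0$ of $y_i$.

If $t_0\notin\operatorname{supp}\mu_i$, take $\phi_i(t_0)=1$. Then $y_i^s(t_0)<0$, which is impossible. This proves i) of Definition 1. An isolated zero $t_0$ is therefore an atom of $\mu_i$, and Eq. (17) gives $y_i^s(t_0)=o(s^2)$.

Suppose that $k_i\ge3$, that $t_0<t_f$ is isolated, and that $\ddot y_i(t_0)=0$. Nonnegativity and Lemma 3 give $y_i(t)\le c|t-t_0|^4$. Take $\phi_i=(t-t_0)^2$ near $t_0$, and put $\Delta=\theta\sqrt s$. The remainder in $y_i^s$ is $o(s)$ in $C^2$, so

$$y_i^s(t_0+\Delta)+y_i^s(t_0-\Delta)\le2y_i^s(t_0)+2c\Delta^4-2s\Delta^2+o(s)\Delta^2=2(c\theta^4-\theta^2)s^2+o(s^2).$$

For a small fixed $\theta>0$ this is negative, a contradiction. This proves ii).

Suppose that $k_i\ge2$, that $t_f$ is an isolated zero, and that $\dot y_i(t_f)=0$. Take $\phi_i=t_f-t$ near $t_f$. The remainder is $o(s)$ in $C^1$, so

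$$y_i^s(t_f-\theta s)\le(c\theta^2-\theta)s^2+o(s^2).$$

This is again negative for small $\theta>0$, which proves iii).

*Step 4: the kernel of $Q$.* Let $d\in\mathcal C$ satisfy $Q(d,\cdot)=0$ on $\mathcal C$. Put $\zeta=\beta Pd$ and $d_1=U'(z)\zeta$. Differentiating the extremal equation along $z+s\zeta$ gives

$$(A+\beta P)d_1-G'^*m=\zeta,$$

where $m$ is the derivative of the multiplier. Apply Lemma 2 to each constraint, with the second sequence constant. We obtain $d_1\in\mathcal C$ and

$$Q(d_1,e)+\beta\langle Pd_1,e\rangle=\langle\zeta,e\rangle\qquad(e\in\mathcal C).$$

The vector $d$ solves the same equation, which is coercive by Eq. (15). Hence $d_1=d$ and $T'(z)\zeta=\zeta-\beta Pd=0$. Therefore $\zeta=0$, and $d=U'(z)\zeta=0$. ■

### *D. Convergence to local minima*

The field $W$ need not be Fréchet differentiable at an extremal, so the usual stable manifold theorem does not apply. We replace it with an inequality between pairs of solutions.

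In this subsection, Assumption 1 holds, $v$ is Lipschitz, and $\kappa$ is as in Theorem 1. Let $u^*\in\mathcal D$ be a nondegenerate extremal. Call $\tilde u$ *$\delta$-close* if

$$\|\tilde u-u^*\|\le\delta\qquad\text{and}\qquad|\tilde u-u^*|+|W(\tilde u)|\le\delta\ \text{ almost everywhere on }[0,t_f-\delta].$$

In particular, $u^*$ itself is $\delta$-close.

**Lemma 4**: Suppose that $\kappa\ge2\max(\|A\|,\|R\|)$, with $A$ and $R$ evaluated at $u^*$. There are $c,\delta>0$ and a bounded self-adjoint operator $S$ such that

$$\langle W(u)-W(\tilde u),\ S(u-\tilde u)\rangle\le-c\|u-\tilde u\|^2 \tag{18}$$

whenever $\|u-u^*\|\le\delta$ and $\tilde u$ is $\delta$-close. Moreover, either $S$ is coercive, or there is a vector $e_+\in\ker g'(u^*)$ with $\langle Se_+,e_+\rangle<0$.

**Proof**: *Step 1: the operator $S$.* By Fatou's lemma, $\mathcal C$ is complete for the inner product $\langle\cdot,\cdot\rangle+\kappa^{-1}\Sigma$. For $a\in\mathcal H$, define $\Pi a\in\mathcal C$ by

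$$\langle\Pi a,e\rangle+\kappa^{-1}\Sigma(\Pi a,e)=\langle a,e\rangle\qquad(e\in\mathcal C).$$

Then $\Pi$ is self-adjoint on $\mathcal H$ and $0\le\Pi\le\mathrm{Id}$. Put

$$E=\mathrm{Id}-A/\kappa\ge\tfrac12,\qquad\Lambda=\kappa(\Pi E-\mathrm{Id}).$$

The operator $\Lambda$ is self-adjoint for the inner product $\langle E\cdot,\cdot\rangle$. By Eq. (8), $\Lambda+\kappa$ is a compact perturbation of $\Pi(\kappa-R)$, whose norm is at most $\kappa-\rho$. So the essential spectrum of $\Lambda$ lies in $(-\infty,-\rho]$.

If $\Lambda d=0$, then $d=\Pi Ed\in\mathcal C$ and $Q(d,\cdot)=0$ on $\mathcal C$, whence $d=0$. Thus $\Lambda$ is invertible, and its positive spectral projection $P_+$ has finite rank. Set $S=E(\mathrm{Id}-2P_+)$. This operator is self-adjoint, and for some $\gamma>0$,

$$\langle\Lambda d,Sd\rangle\le-\gamma\|d\|^2\qquad(d\in\mathcal H). \tag{19}$$

If $P_+=0$, then $S=E$ is coercive. Otherwise, let $e_+$ be an eigenvector of $\Lambda$ with a positive eigenvalue. It lies in the range of $\Pi$, hence in $\ker g'(u^*)$, and $\langle Se_+,e_+\rangle=-\langle Ee_+,e_+\rangle<0$.

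*Step 2: weak limits of difference quotients.* Suppose that Eq. (18) fails for $c=\delta=1/n$ at a pair $u_n,\tilde u_n$, for every large $n$. Put $\epsilon_n=\|u_n-\tilde u_n\|$. Let $d_n,w_n,m_n,\eta_n$ be the differences of $u,W,\mu,\hat y$ between the two points, divided by $\epsilon_n$. They are bounded by the proof of Theorem 1. Pass to weak limits $d,w,m,\eta$.

Since $W(u^*)=0$, Eq. (11) gives

$$w_n+Ad_n=G'^*m_n+o(1),\qquad\eta_n=G'(d_n+w_n/\kappa)+o(1), \tag{20}$$

where $G'=G'(u^*)$ and the remainders tend to zero in norm.

Lemma 2 applies to each pair $(\hat y_i,\mu_i)$. Its extra hypothesis for $k_i=2$ follows from the $1/n$-closeness of $\tilde u_n$, by Eq. (5) and its linearization. The terminal component of $\eta_n$ is zero. Hence $p=d+w/\kappa$ lies in $\mathcal C$, and

$$\langle w+Ad,e\rangle=-\Sigma(p,e)\qquad(e\in\mathcal C).$$

This says that $p=\Pi Ed$, that is, $w=\Lambda d$.

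*Step 3: the weakly null remainder.* Put $r_n=d_n-d$, $s_n=w_n-w$ and $p_n=r_n+s_n/\kappa$. Then $s_n+Ar_n=\kappa(p_n-Er_n)$. The last assertion of Eq. (2) gives $\limsup\langle m_n-m,\eta_n-\eta\rangle\le0$. By Eq. (20), this means

$$\langle p_n-Er_n,\ p_n\rangle\le o(1).$$

Subtracting $\|p_n-Er_n\|^2$ gives $\langle p_n-Er_n,Er_n\rangle\le o(1)$. Therefore

$$\langle s_n,Er_n\rangle\le-\langle Ar_n,Er_n\rangle+o(1)\le-\tfrac\rho2\|r_n\|^2+o(1).$$

The last step uses $r_n\rightharpoonup0$, Eq. (8), and $R(\mathrm{Id}-R/\kappa)\ge\rho/2$. Since $S-E$ has finite rank, Eq. (19) now gives

$$\langle w_n,Sd_n\rangle=\langle\Lambda d,Sd\rangle+\langle s_n,Er_n\rangle+o(1)\le-\gamma\|d\|^2-\tfrac\rho2\|r_n\|^2+o(1).$$

But $\|d\|^2+\|r_n\|^2\to1$, while the left side exceeds $-1/n$. This is a contradiction. ■

**Lemma 5**: Suppose that a solution of Eq. (10) starts in $\mathcal D\cap L^\infty$ and converges to $u^*$ in $\mathcal H$. For every $\delta>0$, it is $\delta$-close for all large $\tau$.

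**Proof**: By Eq. (13), for almost every $t$,

$$\partial_\tau(u-u^*)=-R_\tau(u-u^*)+\vartheta_\tau,\qquad\vartheta_\tau=(R^*-R_\tau)u^*+h^*-h_\tau,$$

where the stars denote values at $u^*$. The function $\vartheta_\tau$ is uniformly bounded, by Theorem 1 iii).

The multipliers converge weak*, so the first two terms of Eq. (7) converge uniformly. By Lemma 3, the limiting first-order measures have no atoms before $t_f$. The monotone functions $\mu_i((t,t_f])$ in the third term therefore converge uniformly on $[0,t_f-\delta]$. Hence $\vartheta_\tau\to0$ uniformly there. Since $R_\tau\ge\rho$,

$$|u-u^*|(t,\tau)\le e^{-\rho\tau}|u-u^*|(t,0)+\int_0^\tau e^{-\rho(\tau-\sigma)}|\vartheta_\sigma(t)|\,d\sigma.$$

Thus $u-u^*$, and then $W$, tend to zero in $L^\infty(0,t_f-\delta)$. ■

We can now state the main result.

**Theorem 3**: For almost every $v$, and every level $\ell$ at which Assumption 1 holds, $\mathcal D$ contains finitely many extremals. Moreover, the following hold for all sufficiently large $\kappa$.

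i) From every initial guess in $\mathcal D$, the solution of Eq. (10) converges exponentially in $L^2$ to an extremal.

ii) There is a relatively open and dense subset $\mathcal O$ of $\{u\text{ feasible}:J_v(u)<\ell\}$ from which the limit $u^*$ is a strict local minimizer. It satisfies, for some $c_1>0$,

$$J_v(u)\ge J_v(u^*)+c_1\|u-u^*\|^2\qquad\text{for all feasible }u\text{ near }u^*\text{ in }L^2. \tag{21}$$

The same conclusions hold for any fixed Lipschitz $v$, including $v=0$, if Assumption 1 holds and the extremals in $\mathcal D$ are nondegenerate.

**Proof**: By Theorem 2, it suffices to prove the last assertion.

The set of extremals in $\mathcal D$ does not depend on $\kappa$, and it is compact by Theorem 1 iii). Each extremal is isolated, by Eq. (18) with $\tilde u=u^*$. So there are finitely many. Take $\kappa$ large enough for Lemma 4 to apply at all of them. Call $u^*$ a *sink* if its operator $S$ is coercive, and a *saddle* otherwise. Write $\Psi(d)=\langle Sd,d\rangle$. Decrease each $\delta$ so that the closed $\delta$-ball contains no other extremal of $\mathcal D$ and $W$ is Lipschitz on it.

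*Convergence.* Fix a small radius $a>0$. By Theorem 1 iii), $\|W\|$ has a positive lower bound on the part of $\mathcal D$ outside the $a$-balls about the extremals. Since $\int_0^\infty\|W\|^2d\tau<\infty$, both the time spent and the length traveled outside these balls are finite. The solution therefore eventually stays within $2a$ of one extremal. As $a$ is arbitrary, it converges to an extremal $u^*$.

For large $\tau$, the function $\psi(\tau)=\Psi(u(\tau)-u^*)$ satisfies $d\psi/d\tau\le-2c\|u-u^*\|^2$ and tends to zero. Hence $\psi\ge0$ and $d\psi/d\tau\le-2c\psi/\|S\|$. If $l$ is a Lipschitz constant of $W$ near $u^*$, then

$$\|u(\tau)-u^*\|^2\le2l\int_\tau^\infty\|u-u^*\|^2\,d\sigma\le\frac lc\,\psi(\tau).$$

This proves i).

*Sinks.* At a sink, $\Psi^{1/2}$ is an equivalent norm. By Eq. (18), all solutions starting in some neighborhood of $u^*$ converge to it at a uniform exponential rate. Choose $\tau_1$ such that their distance to $u^*$ is at least halved at time $\tau_1$. For a nearby feasible $u(0)$, Eq. (12) gives

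$$J_v(u(0))-J_v(u^*)\ge\int_0^{\tau_1}\|W\|^2d\tau\ge\frac{\|u(\tau_1)-u(0)\|^2}{\tau_1}\ge\frac{\|u(0)-u^*\|^2}{4\tau_1}.$$

This is Eq. (21). Let $\mathcal O$ be the set of feasible guesses with $J_v<\ell$ that converge to sinks. It is relatively open, by continuous dependence.

*Density.* Suppose that a nonempty relatively open set $O$ of such feasible guesses misses $\mathcal O$. Since $G$ is a submersion, controls with all $y_i>0$ are dense in $O$. So we may assume that $O$ is open in $\mathcal M=\{g=0\}$. The set $\mathcal M$ is a smooth manifold near $\mathcal D$. It is invariant in both directions of $\tau$, because $dg/d\tau=-\kappa g$.

Let $\Theta_\tau$ be the flow. By i), $O$ is covered by the countably many relatively closed sets

$$\{u\in O:\ \|\Theta_\tau(u)-u^*\|\le\delta\ \text{ for all }\tau\ge j\},\qquad j\in\mathbb N,\quad u^*\text{ a saddle}.$$

By Baire's theorem, one of them contains a nonempty open subset $O_1$ of $\mathcal M$. Every point of $O_1$ converges to the corresponding $u^*$.

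The set $O_1$ contains a bounded control $\tilde u_0$. To see this, approximate a point of $O_1$ by bounded functions, and restore $g=0$ along $q$ fixed bounded directions by the implicit function theorem. Put $\tilde u(\tau)=\Theta_\tau(\tilde u_0)$.

By Lemma 5, $\tilde u(\tau)$ is $\delta$-close for all $\tau\ge\tau_0$, with some $\tau_0\ge j$. If $\tau_0$ is large, the tangent space of $\mathcal M$ at $\tilde u(\tau_0)$ also contains a vector $e$ near $e_+$, so that $\Psi(e)<0$.

Because $W$ is locally Lipschitz, the flow can be run backward for time $\tau_0$ from all points near $\tilde u(\tau_0)$. Hence $\Theta_{\tau_0}(O_1)$ is a neighborhood of $\tilde u(\tau_0)$ in $\mathcal M$. Moving along a curve in $\mathcal M$ tangent to $e$, we find a solution $u(\tau)$ starting in $O_1$ with

$$\Psi\big(u(\tau_0)-\tilde u(\tau_0)\big)<0.$$

By Eq. (18), $\Psi(u(\tau)-\tilde u(\tau))$ is nonincreasing for $\tau\ge\tau_0$. Yet it tends to zero, since both solutions converge to $u^*$. This contradiction proves ii). ■

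## IV. DISCUSSION

### *A. Common integration methods*

**Corollary 1**: In the setting of Theorem 3, let $u_0\in\mathcal O$ have the limit $u^*$. Apply a consistent explicit Runge–Kutta method to Eq. (10), starting from $u_0$. For every sufficiently small constant step $\Delta\tau$, the iterates are defined and converge geometrically to $u^*$.

**Proof**: Since $W$ is Lipschitz and $W(u^*)=0$, one step near $u^*$ has the form

$$u^+=u+\Delta\tau\,W(u)+O(\Delta\tau^2\|u-u^*\|).$$

By Eq. (18), $\Psi(u^+-u^*)\le(1-c_2\Delta\tau)\Psi(u-u^*)$ for small steps, on a fixed small $\Psi$-ball and with $c_2>0$. The exact solution enters the interior of this ball in finite time. Up to that time its path is compact, so $W$ is Lipschitz on a neighborhood of the path. The discrete Gronwall inequality then gives an error $O(\Delta\tau)$ on that interval, so the iterates also enter the ball. ■

The iterates may be slightly infeasible, but their limit has no step-size error.

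### *B. The active-set equation*

For feasible $u$, let $W_\infty(u)$ minimize the objective of (9) subject to $g'w=0$ and to $y_i'w\ge0$ only on $\{y_i=0\}$. This is the velocity of Ref. [5] without a barrier.

**Corollary 2**: In the setting of Theorem 3, every locally absolutely continuous curve $u:[0,\infty)\to\mathcal D$ with $du/d\tau=W_\infty(u)$ almost everywhere converges exponentially to an extremal.

**Proof**: Since $W_\infty$ is a projection onto a closed convex cone, $dJ_v/d\tau=-\|W_\infty\|^2$. The velocity $W$ belongs to that cone. Comparing the two objective values and using Eq. (11), we get

$$\|W\|^2+2\kappa\langle\mu,G(u)\rangle\le\|W_\infty\|^2.$$

The length argument of Theorem 3 therefore gives convergence to an extremal $u^*$.

Near $u^*$, Eq. (18) gives $\|u-u^*\|\le\|S\|\|W\|/c$. With $\mu=\mu(u)$ frozen, the function $J_v-\langle\mu,G\rangle$ has gradient $-W$ at $u$, and its value at $u^*$ is at most $J_v(u^*)$. Taylor's formula yields

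$$J_v(u)-J_v(u^*)\le\langle\mu,G(u)\rangle+\|W\|\|u-u^*\|+c_3\|u-u^*\|^2\le c_4\|W_\infty\|^2.$$

So the cost gap decays exponentially. The length traveled during $[\tau,\tau+1]$ is at most the square root of the gap at $\tau$, which gives the claim. ■

### *C. Various path constraints*

**Proposition 1**: Suppose that $\mathcal D$ is bounded and $C_i(x_0,0)<0$ for all $i$. Suppose that, wherever all $C_i(x,t)\le0$, the vectors $b_i(x,t)$ of the active constraints are linearly independent. Then Assumption 1 holds in each of the following cases.

a) There is no terminal constraint.

b) On $\{g=0\}$, the matrix $g_x$ has rank $q$ and all $C_i(x,t_f)<0$. The dynamics linearized at each control in $\mathcal D$ are controllable on every interval $[t,t_f]$ with $t<t_f$.

**Proof** (compare Ref. [1]): The trajectories lie in a compact set. So there is an $\varepsilon>0$ such that the $b_i$ with $y_i\le3\varepsilon$ are independent and $y_i(0)>3\varepsilon$. In case b) we also arrange $y_i(t_f)>3\varepsilon$. Choose finite unions of compact intervals with

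$$\{y_i\le\varepsilon\}\subset I_i\subset\{y_i<2\varepsilon\},\qquad\{y_i\le2\varepsilon\}\subset\hat I_i\subset\{y_i<3\varepsilon\}.$$

By Eq. (5), the variation $\eta_i=y_i'd$ satisfies $\eta_i^{(k_i)}=a_i^{\mathrm T}\xi+b_i^{\mathrm T}d$, with $a_i\in L^2$. A linear feedback therefore assigns all the $\eta_i^{(k_i)}$ independently on the sets $\hat I_i$.

Each component of $\hat I_i$ begins with an interval outside $I_i$. Proceeding forward in time, we use that interval to match the first $k_i$ Taylor coefficients of an extension of the prescribed function, and then follow it. In case b), the terminal variation is adjusted after the last $\hat I_i$. ■

Non-affine dynamics, control constraints and mixed constraints take the form of Problem 1 once the control rate is penalized. One treats $u$ as a state with a prescribed initial value, takes $\dot u$ as the control, and adds a positive multiple of $\int|\dot u|^2dt$ to the cost. Control and mixed constraints then have order one, and the order of each state constraint rises by one. Theorem 3 applies to this modified problem whenever its assumptions hold.

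## V. ILLUSTRATIVE EXAMPLES

**Example 1**: Consider motion among obstacles, with $p^{(k)}=u$ and $J=\frac12\|u\|^2$. The cases $k=3$ and $k=4$ are minimum-jerk and minimum-snap planning. The obstacles are the sets $\{C_i(p)>0\}$. Assume that the surfaces $\{C_i=0\}$ are disjoint and that $\nabla C_i\ne0$ on them. The states at both ends are prescribed, with all $C_i<0$ there.

Every constraint has order $k$, with $b_i=-\nabla C_i$. By Proposition 1 b), Assumption 1 holds for every $v$ and $\ell$. Theorem 3 and Corollary 1 therefore apply to this generally nonconvex problem, whatever the shapes of the obstacles.

The next example, adapted from Robbins [2], shows that the perturbation does not reduce the problem to one with finitely many junctions.

**Example 2**: Let $\dddot y=u$ and $y\ge0$, with $y(0)=1$ and $\dot y(0)=\ddot y(0)=0$. Let

$$J=\varphi(y,\dot y,\ddot y)\big|_{t_f}+\int_0^{t_f}\big(y+\tfrac12u^2\big)\,dt,$$

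where $\varphi\ge0$ is smooth, possibly nonconvex, and $\varphi(0)=0$. Suppose that $v\in C^3$, $\|v\|\le1$ and $|\dddot v|\le\frac12$. Proposition 1 a) applies. Fix $\ell$ so large that a control steering the state to zero by time one, and vanishing afterward, has $J_v<\ell$.

We claim that, for large $t_f$, the contact set of every extremal in $\mathcal D$ has infinitely many components.

On $(0,t_f)$ an extremal satisfies $y^{(6)}=\vartheta-\mu$, where $\vartheta=1+\dddot v\ge\frac12$. Put $\mathcal E(N)=\int_N(y+\dddot y^{\,2})\,dt$. Then $\mathcal E([0,t_f])\le4(\ell+1)$. For a cutoff function $\chi$, testing with $\chi y$ gives

$$\int\vartheta\chi y\,dt+\int\dddot y\,(\chi y)^{(3)}dt=0.$$

Remove from an interval $N$ its two end layers of width $\Delta=\mathcal E(N)^{1/7}$, and call the rest $N_1$. On each layer, interpolation gives

$$\Delta^{-2j}\|y^{(3-j)}\|_{L^2}^2\le c\big(\|\dddot y\|_{L^2}^2+\Delta^{-7}\|y\|_{L^1}^2\big)\le c\,\mathcal E(N\setminus N_1),\qquad j=1,2,3.$$

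Taking $\chi=1$ on $N_1$, with support in $N$, we get $\mathcal E(N_1)\le c\,\mathcal E(N\setminus N_1)$. Hence $\mathcal E(N_1)\le\theta\,\mathcal E(N)$ for an absolute constant $\theta<1$. On iterating, the removed widths have a sum bounded independently of $t_f$. So for large $t_f$, $y$ vanishes on an interval.

Let $t_1>0$ be the left end of a maximal such interval. If the contact set had finitely many components, $y$ would be positive just before $t_1$. There we would have

$$y(t)=-\mu(\{t_1\})\frac{(t_1-t)^5}{120}+\int_t^{t_1}\frac{(s-t)^5}{120}\,\vartheta(s)\,ds.$$

Nonnegativity forces $\mu(\{t_1\})=0$. The formula then stays positive, so it holds back to $t=0$. It gives $\dot y(0)<0$, a contradiction.

**Example 3**: Neither exceptional set in Theorem 3 can be removed. Take $\dot x=u$, $x(0)=0$, $t_f=1$, no constraints, and $J=\frac12\|u\|^2+\varphi(s)$ with $s=x(1)$.

For $\varphi=s^4/4+s^3/3-s^2/2$ and $v=0$, the evolution gives $ds/d\tau=-s^2-s^3$. Every guess with $s>0$ converges at the rate $1/\tau$ to $u=0$, which is not a local minimizer.

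For $\varphi=s^4/4-s^2$, a saddle persists under every small $v$. It attracts a hyperplane of guesses on which $s$ is constant.

## VI. FURTHER COMMENTS

Several ingredients have earlier sources. Almost-everywhere differentiability of solution maps of variational inequalities goes back to Mignot [11]. Its use for generic nondegeneracy follows the finite-dimensional idea of Drusvyatskiy and Lewis [12]. For $k=1$, Lemma 2 parallels the analysis of the obstacle problem by Rauls and Wachsmuth [13]. Eq. (18) is a cone condition of the kind used for inertial manifolds [14]. The steps specific to this paper are the two-solution linearization for arbitrary orders and contact sets, its generic validity, and its conversion into Eq. (18).

The results do not establish the guarantee of Ref. [5] in the form stated there. That form is false by Example 3, and the limits obtained here are local minimizers, not necessarily global ones. The remaining limitations are as follows.

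- The exceptional initial guesses are shown to be nowhere dense. We do not show that they form a null set.
- Avoidance of saddles uses the backward solvability of Eq. (10). For the active-set equation we prove only convergence of those solutions that exist.
- The condition $R\ge\rho>0$ excludes unregularized minimum-time problems.
- Corollary 1 discretizes $\tau$ and assumes that (9) is solved exactly. Discretization of $t$ is not analyzed.
- The rates and the required size of $\kappa$ depend on the problem, the level and the perturbation.

## VII. CONCLUSION

We studied fixed-horizon control-affine problems with a positive definite quadratic control cost and a bounded regular sublevel set. With a sufficiently stiff soft barrier on the whole horizon, the VEM is a well-posed Initial-value Problem. For almost every small linear perturbation of the cost, it converges exponentially from every guess in that set, and to a strict local minimizer from an open dense set of guesses. For those guesses, explicit Runge–Kutta integration with small steps has the same limit. These conclusions hold for state constraints of every order and require no knowledge of the junctions, which may be infinite in number.
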